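# Implicit Preconditioning via Stepwise Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Relevance Matching Pursuit and its stepwise variant RMP₀ recover sparse vectors empirically from dictionaries that are too coherent for the known guarantees. These dictionaries have the form $\Phi=AG$, where $G$ is an $n\times m$ Gaussian matrix and $A$ is ill-conditioned. We ask how much ill-conditioning Stepwise Regression can absorb, and show that the algorithm preconditions itself: whatever the target, its early selections capture the dominant singular subspace of $A$. If the singular values decay like $p^{-\alpha}$, for any $\alpha>1/2$, RMP₀ recovers a $k$-sparse support from $k\,\mathrm{polylog}(m/k)$ measurements. At a fixed sampling ratio it therefore attains linear sparsity, as it does with uncorrelated features. For arbitrary $A$ with condition number $\kappa$, we reduce the dependence of the sample size on $\kappa$ from polynomial to $\kappa^{o(1)}$, and prove that it cannot be removed.

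## 1. Introduction

Sparse recovery asks for the support $\mathcal S$ of a vector $x$ with $k$ non-zero entries, given

$$y=\Phi x+\epsilon,\qquad \Phi\in\mathbb R^{n\times m},\quad n\le m. \tag{1.1}$$

The columns $\varphi_j$ of $\Phi$ are called features. Write $r_{\mathcal A}$ for the least-squares residual of $y$ on an active set $\mathcal A$. Forward Regression adds the feature that decreases $\|r_{\mathcal A}\|^2$ most, and Backward Regression deletes the feature whose removal increases it least.

Ament and Gomes (2021) derived a combination of the two, RMP₀, from Sparse Bayesian Learning. Given a tolerance $\delta$, it takes forward steps while the decrease exceeds $\delta^2$, then takes backward steps while the increase is at most $\delta^2$, and repeats. They tested it on column-normalized versions of

$$\Phi=\sum_{p=1}^n p^{-2}\,u_pv_p^{\top}, \tag{1.2}$$

where $u_p,v_p$ are standard normal vectors, an ensemble due to Xin et al. (2016). At $k=2$ they report success rates of $0.00$ for Orthogonal Matching Pursuit (OMP), $0.04$ for Forward Regression alone, and $0.72$ for RMP₀.

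Their forward guarantees need coherence below $1/2$. The columns of (1.2) concentrate near a subspace of bounded dimension, so the coherence tends to one as $m$ grows. Why does RMP₀ work here, and does it keep working as the problem grows?

**Contributions.** We study $\Phi=AG$ with an arbitrary invertible $A$, which includes (1.2).

- Forward Regression is a near-optimal range finder for $A$, although it selects features adaptively and for another purpose (Theorem 4.2).
- Consequently RMP₀ recovers the support under a condition on one portion of the spectrum, however large the leading singular values are, up to a logarithmic cost (Theorem 4.3).
- Power-law spectra need only $k\,\mathrm{polylog}(m/k)$ measurements (Corollary 4.4), and arbitrary spectra cost a factor $\kappa^{o(1)}$ (Corollary 4.5).
- Under sufficiently fast geometric decay, the first $n-1$ selections are all wrong, even for $k=2$ (Theorem 4.6).

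All proofs are in the appendices.

## 2. Relevant Work

**Basis Pursuit and Preconditioning.** Noiseless Basis Pursuit is unchanged by an invertible row transformation, and Wipf (2011) studied related invariances of Sparse Bayesian Learning. Stepwise Regression has no such invariance. One can whiten or trim the spectrum explicitly (Jia and Rohe, 2015; Ćevid et al., 2020), whereas our subject is the unmodified algorithm. The closest work on our model is by Kasiviswanathan and Rudelson (2019). They prove the restricted isometry property for $AG$ when the stable rank $\|A\|_F^2/\|A\|^2$ is at least of order $k\log(m/k)$. For (1.2), the stable rank is bounded by a constant.

**Matching Pursuit.** Tropp (2004) and Soussen et al. (2013) give conditions under which OMP and Forward Regression never select a false feature. Zhang (2011) allows false selections by OMP. His theorem requires an $s$ with $s\gtrsim k\rho_+(1)/\rho_-(s)$, where $\rho_\pm(s)$ are the extreme $s$-sparse eigenvalues of $\Phi^\top\Phi$. For general $A$, this gives $n\gtrsim\kappa^2k\log(m/k)$, up to a factor $\log\kappa$.

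If the singular values are $p^{-\alpha}$, some unit combination of $s$ columns cancels the leading $s-1$ directions. Hence $\rho_+(1)/\rho_-(s)$ is typically at least of order $s^{2\alpha-1}$. For $\alpha>1$, no number of measurements then satisfies the condition. We use a variant of Zhang's argument only after the dominant directions have been removed.

**Stepwise Regression.** The approximation guarantees of Das and Kempe (2018) and Elenberg et al. (2018) also deteriorate with the sparse eigenvalues. For worst-case matrices, Lin et al. (2026) show under a complexity hypothesis that a near-linear dependence of the support size on the restricted condition number is unavoidable. Kelner et al. (2019, 2023) avoid condition numbers in a different model, with independent rows, by exploiting graphical structure or by adapting the dictionary to a known covariance.

**Randomized Range Finding.** Halko et al. (2011) show that $Ag_1,\dots,Ag_T$ nearly span the dominant subspace of $A$ when the $g_j$ are independent Gaussian vectors. We borrow their reduction to a singular value of the leading rows. Our vectors, however, win an adaptive competition among $m$ candidates. The forward rule divides by the norm of the projected candidate, so it can favor features that avoid the dominant directions.

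## 3. Correlated Features

### 3.1 The Model

Let $\Phi=AG$, where $A$ has singular values $s_1\ge\dots\ge s_n>0$ and the columns $g_j$ of $G$ are independent standard normal vectors. By rotation invariance, we take $A=\mathrm{diag}(s_p)$. We identify $\mathbb R^D$ with the first $D$ coordinates of $\mathbb R^n$, and write $\gamma$ for the standard Gaussian measure.

The support $\mathcal S$ is fixed, and features outside it are *false*. The pair $(x,\epsilon)$ may depend arbitrarily on $G_{\mathcal S}$, but not on the false features. Let $x_{\min}=\min_{j\in\mathcal S}|x_j|$. The stepwise rules ignore column scaling, so normalized dictionaries are covered by absorbing the norms into $x$.

The *forward path* starts from $\mathcal A_0=\varnothing$ and continues until the residual vanishes. Let $R_t$ project onto the orthogonal complement of the first $t$ selected features, and let $r_t=R_ty$. The next feature maximizes the score $\langle\varphi_j,r_t\rangle^2/\|R_t\varphi_j\|^2$, with ties broken by index. The winning score is $\lambda_t=\|r_t\|^2-\|r_{t+1}\|^2$. Almost surely, for $t\le n-2$ and $r_t\ne0$, we have $\lambda_t>0$ and no tie involves a false feature.

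### 3.2 Local Conditioning

Throughout, $C_0$ is a sufficiently large absolute constant. The absolute constants $C,c$ do not depend on it.

**Definition 3.1 (Local Condition Number).** For positive integers $D,\ell$ with $N:=D\ell^3\le n$, let

$$\tau^2=\sum_{p=1}^n\min(s_p,s_D)^2,\qquad Q=\frac{\tau^2}{Ns_N^2}\ge1 .$$

Thus $Q$ does not see the size of the leading $D-1$ singular values.

**Definition 3.2 (Admissibility).** The pair $(D,\ell)$ is admissible if

$$\ell\ge C_0\log\frac{em}{k},\qquad \frac{s_1}{s_N}\le N^{\ell/8},\qquad N\ge k\,\ell^{40}Q^4 .$$

For such a pair we set

$$T=D\ell^2,\qquad \rho=\tfrac12s_N\sqrt N,\qquad \Delta=s_N^2\sqrt{\frac{N}{8\log m}} .$$

We have not optimized the exponents.

## 4. Stepwise Regression

### 4.1 Forward Regression

A candidate $Ag$ would have matched or beaten the winner at some step in $[t_0,t_1)$ if $g$ lies in

$$E_{t_0,t_1}=\bigcup_{t_0\le t<t_1}\big\{g:\ \langle Ag,r_t\rangle^2\ge\lambda_t\|R_tAg\|^2\big\}.$$

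The key observation is that this region cannot concentrate in a very thin slab.

**Lemma 4.1.** *Let $(D,\ell)$ be admissible, and fix any realization of the path up to step $t_1\le T$ with positive scores $\lambda_t$. Let $v$ be a unit vector with $\|R_{t_0}Av\|\le b$, and put $\eta=\min(1,\sqrt\Delta/b)$. For $0<\theta\le1$,*

$$\gamma\big(E_{t_0,t_1}\cap\{|\langle g,v\rangle|\le\theta\}\big)\le C\,\frac\theta\eta\Big(\gamma(E_{t_0,t_1})+\frac1m\Big).$$

The algorithm may therefore suppress a dominant direction, but only down to about the scale $\eta$. A block of such selections still shrinks that direction. This increases $\eta$, and the argument can be repeated.

**Theorem 4.2.** *Let $(D,\ell)$ be admissible. With probability at least $1-3e^{-D}$, either the residual vanishes before step $T$, or*

$$\|R_TAv\|\le\ell^3\tau/\sqrt D\quad\text{for all unit }v\in\mathbb R^D .$$

No bound on $\epsilon$ is needed, so the target is arbitrary. The conclusion gives $\|R_TA\|_F^2\le2\ell^6\tau^2$. The best rank-$T$ approximation has squared error at least $(N-T)s_N^2\ge\tau^2/(2Q)$, so the selected subspace is optimal up to a factor $2\ell^3\sqrt Q$.

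### 4.2 Backward Regression and Exact Recovery

Once the dominant directions are projected out, the true features become visible. The backward stage then discards the features that served as the preconditioner.

**Theorem 4.3.** *Let $(D,\ell)$ be admissible. With probability at least $1-m^{-2}$, the following hold for every $\delta$ with $\|\epsilon\|\le\delta\le\rho x_{\min}/8$.*

*(a) Forward Regression, stopped when $\|r_t\|\le\delta$, takes at most $2T$ steps and selects all of $\mathcal S$. The backward stage of RMP₀ then returns exactly $\mathcal S$.*

*(b) If also $\delta\le\rho^2x_{\min}/(8\max_{j\in\mathcal S}\|\varphi_j\|)$, then RMP₀ with its own stopping rule takes the same steps and terminates with $\mathcal S$.*

In particular, RMP₀ succeeds in the noiseless case $\epsilon=0$, $\delta=0$.

**Corollary 4.4.** *Let $\alpha>1/2$. Suppose $s_p\le c_0p^{-\alpha}$ for all $p$, and $s_p\ge p^{-\alpha}/c_0$ for $p\le n/4$. There is a constant $C_1=C_1(\alpha,c_0)$ such that, if*

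$$n\ge n_0:=C_1\,k\log^{24\alpha+28}(em/k),$$

*then Theorem 4.3 applies with $N\le n_0$ and $\rho\ge N^{1/2-\alpha}/(2c_0)$. After scaling, the ensemble (1.2) satisfies the hypothesis with $\alpha=2$ and $c_0=4$, with probability at least $1-2e^{-n/32}$.*

At any fixed sampling ratio $n/m$, the sparsity may thus be a constant fraction of $n$, which is the optimal order.

The noise level in part (a) is $x_{\min}k^{1/2-\alpha}$ up to powers of $\log(em/k)$, and this power of $k$ cannot be improved. By Theorem 10.5 of Halko et al. (2011), the expected distance of a true feature from the span of the other $k-1$ is $O(k^{1/2-\alpha})$. A perturbation of norm $O(x_{\min}k^{1/2-\alpha})$ can therefore make $y$ exactly $(k-1)$-sparse.

**Corollary 4.5.** *Let $A$ be arbitrary, $\kappa=s_1/s_n$, and $\ell=\lceil C_0\log(em\kappa/k)\rceil$. An admissible pair exists, so that Theorem 4.3 applies, if $n\ge k\,\kappa^{8/I}\ell^{3I+53}$ for some integer $I\ge1$. In particular, it suffices that*

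$$n\ge k\,\ell^{56}\exp\big(11\sqrt{\log\kappa\,\log\ell}\,\big).$$

### 4.3 The Ill-Conditioned Limit

Unlike explicit whitening, the implicit kind has a limit.

**Theorem 4.6.** *There is an absolute constant $C_2$ with the following property. Let $n\ge3$, $m\ge n^5$, and $s_p=\Gamma^{-p}$ with $\Gamma\ge m^{C_2\log n}$. Let $x$ be fixed with $2\le k\le n$ non-zero entries, all equal to $\pm1$, and let $\epsilon=0$. With probability at least $1-C/\sqrt n$, the first $n-1$ selected features are all false, and RMP₀ with $\delta=0$ does not return $\mathcal S$.*

In the range $n\le m^{1/5}$, a guarantee for all $A$ with condition number $\kappa$ therefore requires $n\log n\gtrsim\log\kappa/\log m$.

## 5. Conclusion

On correlated dictionaries, the early selections of Forward Regression act as a preconditioner, and Backward Regression removes the false ones once they have done their work. On the ensemble used to test RMP₀, this yields recovery at linear sparsity even though the coherence tends to one.

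The results describe scaling. Their constants are far too large to predict success rates on $64\times128$ matrices, and they do not cover Relevance Matching Pursuit at a fixed positive noise variance. The true dependence on $\kappa$, between Corollary 4.5 and Theorem 4.6, remains open.

## A. Proofs for Forward Regression

### A.1 Preliminaries

Put $W=D\ell$, so that the first $T$ steps form $\ell$ windows of length $W$. Admissibility gives

$$D\ge k\ell^{37},\qquad \log m\le\log k+\ell\le2\ell\sqrt k .$$

For $k\le w\le m$, the number of index sets of size at most $w$ is at most

$$(em/w)^w\le e^{w\ell/C_0}. \tag{A.1}$$

We use two standard bounds for a standard Gaussian $q\times w$ matrix $H$ and a fixed matrix $B$. Each fails with probability at most $e^{-u^2/2}$:

$$\sigma_{\min}(H)\ge\sqrt q-\sqrt w-u,\qquad \|BH\|\le\|B\|_F+\|B\|(\sqrt w+u).$$

See Davidson and Szarek (2001, Theorem II.13) and Halko et al. (2011, Propositions 10.1 and 10.3).

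Let $G^{\le D}$ denote the first $D$ rows of $G$, and let $A_{>D}$ be $A$ with its first $D$ diagonal entries set to zero.

**Lemma A.1.** *Statements (i) and (ii) each fail with probability at most $e^{-D}$, and (iii) fails with probability at most $e^{-D/2}$.*

*(i) $\|\Phi z\|\ge\rho\|z\|$ for all $3T$-sparse $z$.*

*(ii) $\|A_{>D}Gz\|\le2\ell\tau\|z\|$ for all $W$-sparse $z$.*

*(iii) $\|G^{\le D}_{\mathcal S}\|\le3\sqrt D$.*

*Proof.* For (i), use $\|\Phi z\|\ge s_N\|G^{\le N}z\|$, $\sqrt{3T}\le\sqrt N/4$ and $u=\sqrt N/4$. By (A.1), the failure probability is at most $e^{3N/C_0-N/32}$.

For (ii), take $u=\sqrt{W\ell}/2$. The norm is at most $\tau+s_D\ell\sqrt D\le2\ell\tau$, except with probability $e^{W\ell/C_0-W\ell/8}$.

For (iii), use $k\le D$ and $u=\sqrt D$. ∎

The next lemma is a sample compression argument in the sense of Littlestone and Warmuth (1986).

**Lemma A.2.** *The probability that the path lasts $T$ steps and $\gamma(E_{0,T})>4N/(C_0m)$ is at most $e^{-D}$.*

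*Proof.* If $I$ is the set of selected false features, then the run restricted to $\mathcal S\cup I$ produces the same region $E_{0,T}$. The other false vectors, at least $m/2$ in number, avoid that region. For fixed $I$ they are independent of the restricted run. A union bound over $I$ gives $e^{N/C_0}e^{-2N/C_0}\le e^{-D}$. ∎

**Lemma A.3.** *Fix $F\supseteq\mathcal S$ and a window $[t_0,t_1)$. Let $B\subset\mathbb R^n$ be determined by $G_F$, with $\gamma(B)\le1/100$. The probability that the path completes the window and all of the following hold is at most $e^{-W/10}$:*

- *$\gamma(E_{0,t_0})\le1/2$;*
- *$m\,\gamma(B\cap E_{t_0,t_1})\le W/100$;*
- *at least $W/4$ indices $j\notin F$ selected in the window have $g_j\in B$.*

*Proof.* Condition on $y$ and $G_F$. The *transcript* lists the selected indices and their vectors, and it determines the regions $E$. Up to null events, a consistent transcript of length $t$ occurs exactly when the selected vectors take their listed values and every other $g_j$, $j\notin F$, avoids $E_{0,t}$. Given the transcript at time $t_0$, the unselected vectors outside $F$ are therefore independent with law $\pi=\gamma(\,\cdot\mid E_{0,t_0}^c)$. Under the first condition, $\pi\le2\gamma$.

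Consider the tilted law $\pi'=(1+\mathbf 1_B)\pi/Z$, where $Z=1+\pi(B)$, and write $E=E_{t_0,t_1}$. By the same description, the likelihood ratio of the window's transcript under $\pi'$ and $\pi$ is

$$\Lambda=2^{w_B}Z^{-w}\left(\frac{\pi'(E^c)}{\pi(E^c)}\right)^{m'},\qquad \mathbb E\Lambda\le1 .$$

Here $w\le W$ counts the selections outside $F$, $w_B$ counts those lying in $B$, and $m'\le m$ counts the vectors outside $F$ that remain unselected. Moreover,

$$\frac{\pi'(E^c)}{\pi(E^c)}\ge\frac{1+\pi(B)-\pi(B\cap E)}{Z}\ge1-\pi(B\cap E).$$

On the event in question,

$$\log\Lambda\ge\tfrac W4\log2-2W\gamma(B)-4m\gamma(B\cap E)\ge W/10 .$$

Markov's inequality finishes the proof. ∎

### A.2 Proof of Lemma 4.1

Write $E_{t_0,t_1}=\{f\ge0\}$, where

$$f=\max_{t_0\le t<t_1}f_t,\qquad f_t(g)=\langle Ag,r_t\rangle^2/\lambda_t-\|R_tAg\|^2 .$$

It suffices to prove

$$\gamma\big(f\ge0,\ |\langle g,v\rangle|\le\theta\big)\le C(\theta/\eta)\,\gamma(f\ge-\Delta), \tag{A.2}$$

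$$\gamma(f\ge-\Delta)\le C\gamma(f\ge0)+1/m. \tag{A.3}$$

*Proof of (A.2).* Consider a line $g_0+uv$ with $g_0\perp v$, and suppose $f_t(g_0+u_0v)\ge0$ for some $t$ and some $|u_0|\le\theta$. Along the line, $f_t$ is a quadratic with second derivative at least $-2\|R_tAv\|^2\ge-2b^2$.

Move from $u_0$ in a direction of non-negative slope. Then $f_t\ge-b^2\eta^2\ge-\Delta$ on an interval of length $\eta$ inside $[-2,2]$. This interval has Gaussian measure at least $c\eta$, while $[-\theta,\theta]$ has measure at most $\theta$. Integrating over $g_0$ gives (A.2).

*Proof of (A.3).* Let $V$ be the span of $y$ and the first $t_1$ selected features. For $t<t_1$, we have $r_t\in V$, and $R_t$ preserves $V$ and is the identity on $V^\perp$. Hence $f(g)+\|P_{V^\perp}Ag\|^2$ depends only on $P_VAg$.

The subspace $Z=\{z\in\mathbb R^N:Az\perp V\}$ has dimension $q\ge N-T-1\ge N/2$, and $\|Az\|\ge s_N\|z\|$ on it. Condition on the component of $g$ orthogonal to $Z$. Diagonalizing and completing the square gives

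$$f=\text{const}-\sum_{i=1}^qd_i(z_i+w_i)^2,\qquad d_i\ge s_N^2,$$

where the $w_i$ are fixed and the $z_i$ are independent standard normal variables.

Let $\xi=(q\log m)^{-1/2}$ and $\xi_i=\xi/(1+w_i^2)$. Define the map $\Psi(z)_i=z_i-\xi_i(z_i+w_i)$ and the variables

$$Y_i=\frac{(z_i+w_i)^2}{1+w_i^2},\qquad Y_i'=\frac{z_i^2-1+w_iz_i}{1+w_i^2}.$$

These have means $1$ and $0$, and their subexponential norms are bounded by an absolute constant. Since $q\ge C_0\log m$, Bernstein's inequality shows that, outside probability $1/m$,

$$q/2\le\sum_iY_i\le2q,\qquad \sum_iY_i'\ge-C\sqrt{q\log m}.$$

For such $z$,

$$f(\Psi z)-f(z)\ge s_N^2\,\xi\sum_iY_i\ge\Delta .$$

Writing $\phi$ for the Gaussian density and using $\log(1-\xi_i)\ge-\xi_i-\xi_i^2$, we also get

$$\log\frac{\phi(\Psi z)\det\Psi}{\phi(z)}\ge\xi\sum_iY_i'-\xi^2q-\frac{\xi^2}2\sum_iY_i\ge-C .$$

Thus $\Psi$ maps all but measure $1/m$ of $\{f\ge-\Delta\}$ injectively into $\{f\ge0\}$, and it loses at most a constant factor of measure. Integrating over the conditioning proves (A.3). ∎

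### A.3 Proof of Theorem 4.2

Let $\beta_t=\max\{\|R_tAv\|:v\in\mathbb R^D,\ \|v\|=1\}$ and $b_*=\ell^3\tau/\sqrt D$. Admissibility gives $N\ge64\ell^{36}Q^4\log^2m$, and therefore

$$b_*^2/\Delta=\ell^9Q\sqrt{8\log m/N}\le N^{-1/4}. \tag{A.4}$$

Define the deterministic quantities

$$b_i=\max(b_*,N^{-i/8}s_1),\qquad \eta_i=\min(1,\sqrt\Delta/b_i),\qquad \theta_i=\eta_i/\ell^2 .$$

Since $N^{-\ell/8}s_1\le s_N\le b_*$, we have $b_\ell=b_*$. It therefore suffices to prove $\beta_{iW}\le b_i$ for $0\le i\le\ell$.

*The good event.* Fix a window $[iW,(i+1)W)$, a set $I$ of $D$ indices, and $D$ signs. Let $u\in\mathbb R^D$ be the almost surely unique solution of $\langle g_j,u\rangle=\pm\theta_i$ for $j\in I$. Put $B=\{g:|\langle g,u\rangle|\le\theta_i\}$ if $\|u\|\ge1$, and $B=\varnothing$ otherwise. Then $\gamma(B)\le\theta_i\le1/100$.

Apply Lemma A.3 with $F=\mathcal S\cup I$. The union of its events over all these choices has probability at most

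$$\ell\,2^De^{W/C_0}e^{-W/10}\le e^{-D}.$$

Exclude this union, the event of Lemma A.2, and the failure of Lemma A.1(ii). Assume that the path lasts $T$ steps.

*Induction.* Clearly $\beta_0\le b_0$. Suppose $\beta_{iW}\le b_i$, and let $J$ be the set selected in window $i$. For every slab $B$ defined for this window, Lemmas 4.1 and A.2 give

$$m\,\gamma(B\cap E_{iW,(i+1)W})\le C\ell^{-2}(4N/C_0+1)\le W/100 .$$

Also $\gamma(E_{0,iW})\le1/2$. Hence $B$ contains at most $W/4+k+D\le W/2$ of the vectors $g_j$, $j\in J$.

The same bound extends to every direction. Suppose a unit $v\in\mathbb R^D$ had $|\langle g_j,v\rangle|\le\theta_i$ for all $j$ in a set $J'\subseteq J$ with $|J'|>W/2$. The polytope

$$\{u\in\mathbb R^D:\ |\langle g_j,u\rangle|\le\theta_i\ \text{ for all } j\in J'\}$$

is almost surely bounded and contains $v$, so it has a vertex of norm at least one. That vertex defines one of the slabs $B$, and this slab contains all $g_j$ with $j\in J'$, a contradiction.

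It follows that $\sum_{j\in J}\langle g_j,v\rangle^2\ge\theta_i^2W/2$ for every unit $v\in\mathbb R^D$. Each such $v$ can thus be written as $v=G_J^{\le D}h$ with $\|h\|\le\sqrt2/(\theta_i\sqrt W)$. Now $\Phi_Jh=Av+A_{>D}G_Jh$ is annihilated by $R_{(i+1)W}$. Lemma A.1(ii) and (A.4) give

$$\beta_{(i+1)W}\le\frac{2\sqrt2\,\ell\tau}{\theta_i\sqrt W}\le\frac{b_*}{\eta_i}\le\max(b_*,N^{-1/8}b_i)=b_{i+1}.\qquad∎$$

## B. Proofs for Exact Recovery

### B.1 Proof of Theorem 4.3

Work on the events of Theorem 4.2 and Lemma A.1. They fail with total probability at most $5e^{-D/2}\le m^{-2}$.

Let $U_t=\mathcal S\setminus\mathcal A_t$ and $X_t=\|x_{U_t}\|$. For $t\le2T$, Lemma A.1(i) gives

$$\|r_t\|\ge\rho X_t-\|\epsilon\|. \tag{B.1}$$

Consequently, $\|r_t\|\le\delta$ holds exactly when $U_t=\varnothing$.

For non-empty $\mathcal B\subseteq U_t$, the same lemma gives $\sigma_{\min}(R_t\Phi_{\mathcal B})\ge\rho$. Comparing the best score with the average over $\mathcal B$ yields

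$$\lambda_t\ge\frac{\rho^2\big(\|r_t\|^2-\|r_{\mathcal A_t\cup\mathcal B}\|^2\big)}{|\mathcal B|\max_{j\in\mathcal B}\|R_t\varphi_j\|^2}. \tag{B.2}$$

*The forward stage.* If the residual vanishes before step $T$, then $\mathcal S$ has already been selected. Otherwise, Theorem 4.2 and Lemma A.1(ii)–(iii) show that, for $t\ge T$,

$$\|R_t\Phi_{\mathcal S}\|\le3\ell^3\tau+2\ell\tau\le\nu:=4\ell^3\tau .$$

We continue with a multiscale argument modeled on Zhang (2011). Put $\omega=\nu^2/\rho^2=64\ell^6Q$ and $K=8\nu/\rho$. Let $c(u)$ be the largest size of a subset of $\mathcal S$ on which $x$ has norm at most $u$.

**Claim.** Suppose $t\ge T$, $X_t\le u$ and $u\ge x_{\min}$. Then $X\le u/2$ after at most $3\omega\log K\,[c(2u)-c(u/K)]$ further steps, provided these end by time $2T$.

To see this, choose $L\subseteq\mathcal S$ with $|L|=c(u/K)$ and $\|x_L\|\le u/K$, and let $\mathcal B=U_t\setminus L$. Since $\|x_{\mathcal B\cup L}\|\le2u$, we have $|\mathcal B|\le c(2u)-c(u/K)$. If $\mathcal B$ is empty, the claim already holds.

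Otherwise put $e_0=\rho u/4$. For all $t'\ge t$,

$$\|r_{\mathcal A_{t'}\cup\mathcal B}\|\le\nu u/K+\|\epsilon\|\le e_0,$$

while $\|r_t\|\le2\nu u=Ke_0$. By (B.2), each step multiplies the positive part of $\|r\|^2-e_0^2$ by at most $1-1/(\omega|\mathcal B|)$. After $\lceil2\omega|\mathcal B|\log K\rceil$ steps, we have $\|r\|\le\sqrt2e_0$. Then (B.1) gives $X\le(\sqrt2/4+1/8)u<u/2$, proving the claim.

Apply the claim with $u=2^{-i}\|x\|$ for $i=0,1,\dots$ until $u<x_{\min}$, at which point $U$ is empty. The differences $c(2u)-c(u/K)$ telescope to at most $k(\log_2K+2)$. The total number of steps is at most

$$3k\omega\log K\,(\log_2K+2)\le Ck\ell^9Q^{3/2}\le T .$$

So $\mathcal S$ is selected by time $2T$, and the proviso in the claim is met throughout.

*The backward stage.* Let $\mathcal S\subseteq\mathcal A$ with $|\mathcal A|\le2T$. Deleting a false feature increases the squared residual by at most $\|\epsilon\|^2\le\delta^2$. By Lemma A.1(i), deleting a true feature increases it by at least

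$$(\rho x_{\min}-\|\epsilon\|)^2-\|\epsilon\|^2\ge\tfrac34\rho^2x_{\min}^2>\delta^2 .$$

The backward stage therefore deletes precisely the false features. This proves (a).

*The stopping rule.* While $U_t\ne\varnothing$, apply (B.2) with $\mathcal B=U_t$. By (B.1),

$$\|r_t\|^2-\|\epsilon\|^2\ge\tfrac34\rho^2|U_t|x_{\min}^2 .$$

Under the hypothesis of (b), it follows that

$$\lambda_t\ge\frac{3\rho^4x_{\min}^2}{4\max_{j\in\mathcal S}\|\varphi_j\|^2}>\delta^2 .$$

Once $\mathcal S\subseteq\mathcal A$, every score is at most $\|\epsilon\|^2\le\delta^2$. Hence the forward stage of RMP₀ stops at the same time as in (a), and a second pass changes nothing. ∎

### B.2 Proof of Corollary 4.4

Take $\ell=\lceil C'\log(em/k)\rceil$, with $C'\ge C_0$ large in terms of $\alpha$ and $c_0$. Whenever $N=D\ell^3\le n/4$,

$$\frac{s_1}{s_N}\le c_0^2N^\alpha\le N^{\ell/8},\qquad Q\le Q_0:=\frac{2\alpha c_0^4}{2\alpha-1}\,\ell^{6\alpha-3}.$$

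Choose $D=\lceil k\ell^{37}Q_0^4\rceil$. Then $N\le n_0/4$ for a suitable $C_1$, and the pair is admissible.

For (1.2), take $A=n^{-1/2}U\,\mathrm{diag}(p^{-2})$, where $U$ has columns $u_p$, and condition on $U$. With probability at least $1-2e^{-n/32}$, we have $\|U\|\le3\sqrt n$, and the first $\lfloor n/4\rfloor$ columns of $U$ have smallest singular value at least $\sqrt n/4$. The min-max principle gives the required bounds on $s_p$. ∎

### B.3 Proof of Corollary 4.5

The first two admissibility conditions follow from the choice of $\ell$. For the third, set

$$D_0=\lfloor n/\ell^{3I}\rfloor,\qquad D_j=D_0\ell^{3j},\qquad M=2\ell^3\kappa^{2/I}.$$

Let $i$ be the largest maximizer of $s_{D_j}^2M^j$ over $0\le j\le I$. Since $M^I\ge\kappa^2$, we have $i\ge1$.

Take $D=D_{i-1}$, so that $N=D_i$. Maximality gives $s_D^2\le Ms_N^2$, and $s_{D_j}^2\le M^{i-j}s_N^2$ for $j\ge i$. Because $n\le\ell^3D_I$,

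$$\tau^2\le Ns_D^2+\sum_{j=i}^I\ell^3D_js_{D_j}^2\le(M+2\ell^3)Ns_N^2 .$$

Hence $Q\le4\ell^3\kappa^{2/I}$, and $N\ge n/(2\ell^{3I})\ge k\ell^{40}Q^4$. The last assertion follows by taking $I=\max\{1,\lceil\sqrt{\log\kappa/\log\ell}\,\rceil\}$. ∎

## C. Proof of Theorem 4.6

We may assume that $n$ exceeds an absolute constant. Let $\bar g=Gx/\sqrt k$, which is standard normal and determines $y$. Run Forward Regression on $y$ using the false features alone. We show that no true feature would have won at any step $t\le n-2$ of this run.

Let $M_t=A^\top R_tA$, and let $\bar M_t$ be the analogous matrix with $y$ projected out as well. Then $M_t=\bar M_t+aa^\top$, where $a=A^\top r_t/\|r_t\|$. The score of $Ag$ is an increasing function of

$$J(g)=\frac{\langle g,a\rangle^2}{g^\top\bar M_tg}.$$

**Step 1: the spectrum stays separated.** Put $\Theta=m^{76(1+\log n)}$. Choose $C_2$ so that $\Gamma^2>64n^7\Theta^2$. We claim that, with probability at least $1-1/m$, the non-zero eigenvalues $\mu_1>\mu_2>\cdots$ of every $\bar M_t$ satisfy

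$$s_{t+1+i}^2\le\mu_i\le\Theta s_{t+1+i}^2 . \tag{C.1}$$

The matrix $\bar M_t$ is obtained from $A^2$ by $t+1$ updates

$$M\mapsto M-\frac{Mgg^\top M}{g^\top Mg},$$

first with $\bar g$ and then with the selected vectors. Until a false feature is selected, the run agrees with the run in which that feature is deleted, and the latter run is independent of it.

We may therefore apply the Gaussian tail bound and $\Pr(\chi_i^2\le iu)\le(eu)^{i/2}$ to each such leave-one-out run, and take a union bound. With probability at least $1-1/m$, at every update the coordinates $z_l$ of $g$ in an ordered eigenbasis of $M$ satisfy

$$\max_lz_l^2\le12\log m,\qquad \sum_{l\le i}z_l^2\ge\frac ie\,m^{-10/i}\quad\text{for all }i .$$

Almost surely they are also non-zero.

Suppose inductively that the non-zero eigenvalues of $M$ satisfy $\sigma_{l+1}\le\sigma_l/2$. The updated non-zero eigenvalues are the roots of $\sum_l\sigma_lz_l^2/(\sigma_l-\mu)=0$, with one root $\sigma_i'$ in each interval $(\sigma_{i+1},\sigma_i)$. Separating the positive and negative terms gives

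$$\sigma_i'-\sigma_{i+1}\le\frac{\sum_{l>i}\sigma_lz_l^2}{\sum_{l\le i}z_l^2}\le\frac{66\,m^{10/i}\log m}{i}\,\sigma_{i+1}.$$

Thus $\sigma_{i+1}\le\sigma_i'\le m^{76/i}\sigma_{i+1}$. Each eigenvalue moves up one rank per update, so its total inflation is at most $\prod_{i\le n}m^{76/i}\le\Theta$. Since $\Gamma^2\ge2\Theta$, the separation persists, and (C.1) follows.

**Step 2: the score depends on a second direction.** Let $v$ be a top unit eigenvector of $\bar M_t$. Choosing signs, write $a=a_1v+a_2v'$, where $v'\perp v$ is a unit vector and $a_1,a_2\ge0$.

The matrix $M_t$ is a rank-$t$ perturbation of $A^2$, so its second eigenvalue is at least $s_{t+2}^2$. Restricting its quadratic form to $a^\perp$ gives

$$s_{t+2}^2\le\mu_1a_2^2/\|a\|^2+\mu_2,$$

where $\mu_2=0$ if $t=n-2$. By (C.1), this implies $a_2\ge\|a\|/\Theta$.

**Step 3: true features.** Condition on $\bar g$ and the false features. For $j\in\mathcal S$, the variable $\langle g_j,v\rangle$ is then Gaussian with variance $1-1/k\ge1/2$. So $|\langle g_j,v\rangle|\le3n^{-5/2}$ has probability at most $Cn^{-5/2}$. Also, $\|g_j\|>3\sqrt n$ has unconditional probability at most $e^{-2n}$.

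Outside probability $C/\sqrt n$, we therefore have $|\langle g_j,v'\rangle|\le n^3|\langle g_j,v\rangle|$ for all $j\in\mathcal S$ and all $t$. Hence

$$J(g_j)\le(a_1+n^3a_2)^2/\mu_1 . \tag{C.2}$$

**Step 4: false features.** The region

$$\frac1{4n^3}\le\langle g,v\rangle\le\frac1{2n^3},\qquad \langle g,v'\rangle\ge1,\qquad \|g\|^2\le4n$$

has Gaussian measure at least $c/n^3$. It is determined by $y$ and the active features. A union bound over active sets shows that it contains an inactive false vector at every step, except with probability

$$m^ne^{-c(m-2n)/n^3}\le1/m,$$

where we used $m\ge n^5$. By (C.1), such a vector satisfies

$$J(g)\ge\frac{(a_1+2n^3a_2)^2}{\mu_1(1+\zeta)},\qquad \zeta=\frac{64n^7\Theta}{\Gamma^2}<\frac1\Theta .$$

Step 2 gives

$$\frac{a_1+2n^3a_2}{a_1+n^3a_2}\ge1+\frac1{2\Theta},$$

so this value of $J$ strictly exceeds the bound (C.2).

By induction, the run on all features agrees with the run on the false features for $n-1$ steps. One more step makes the residual zero. With $\delta=0$, deletions keep it zero, so nothing is added afterwards. At most one true feature is ever selected, and since $k\ge2$, the output is not $\mathcal S$. ∎
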